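\documentclass[conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}

\newtheorem{prob}{Problem}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}

\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A 3 dB Threshold for Improving the Chapman-Robbins\\ Privacy Bound in Stable Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The time of a step input to a stable linear system can be hidden by white Gaussian measurement noise. The Chapman-Robbins bound certifies some of the resulting privacy, and here it is determined how much it can miss, for unbiased estimators and an unlimited horizon. For every $\gamma>2$, the minimum estimation variance in an $n$-state system is at most $\kappa_\gamma^n$ times the bound computed with $\gamma$ times the noise covariance. For $\gamma<2$, no finite factor suffices, even with two states. For every fixed $\gamma$, the factor must grow at least exponentially in $n$. If the sensors have independent noise and monotone step responses, the unmodified bound is correct within a factor of 16 for all $n$.
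\end{abstract}

\section{Introduction}\label{sec:intro}

Sensor data from a building reveal when its residents come and go. An arrival acts as a step input to the indoor climate, and an eavesdropper who knows the dynamics can try to date this step. Measurement noise makes the task harder, but it also degrades control. A designer therefore needs a privacy guarantee that does not ask for much more noise than necessary.

Alisic, Molinari, Par\'e, and Sandberg measure privacy by the smallest variance with which the change time can be estimated. They bound it from below with the Chapman-Robbins (CR) inequality~\cite{cr}, first for scalar signals~\cite{siso} and then for multiple-input-multiple-output (MIMO) systems~\cite{mimo}, where the bound is also used to select inputs. The empirical variances in both papers are well above the bound, and its tightness is left for future research in~\cite{siso}.

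Stronger lower bounds are available. The CR bound compares the true change time with one alternative. Barankin's bound~\cite{barankin} uses all alternatives, and it equals the minimum variance of unbiased estimators. It was evaluated for time delays by Swerling~\cite{swerling}, and versions with finitely many test points were developed for radar~\cite{mcaulay} and for change points in independent sequences~\cite{ferrari,larosa}. To our knowledge, no limit on what these bounds can gain over the CR bound has been established for linear systems.

Change times have also been studied under other criteria. Detection delay serves as the privacy measure in~\cite{russo}, and minimax localization bounds for independent data under local differential privacy are given in~\cite{yadav}. These results do not address the variance considered here.

This paper gives a converse to the bound of~\cite{mimo}, for stable systems, unbiased estimators, and an unlimited horizon. If the CR bound is evaluated with any fixed noise increase above a factor of two (3~dB), then it becomes an \emph{upper} bound on the privacy, up to a factor that is exponential in the system order. This factor does not depend on the poles, the zeros, or the signal-to-noise ratio. Two constructions show that the 3~dB threshold and the exponential growth are both necessary. An increase of exactly 3~dB is not settled.

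The proofs start from a discrete-time form of Swerling's calculation, which expresses the privacy as the Fisher information of a density. Fisher information is bounded in~\cite{bcg} through a characteristic function and its derivative, but the CR bound controls only the size of the characteristic function. We make up for this with Ginibre's method for correlation inequalities~\cite{ginibre,mmp} and with the fact that a frequency response has few peaks.

Section~\ref{sec:probform} poses two questions about the bound. They are answered in Section~\ref{sec:results}, and Section~\ref{sec:numerics} evaluates the gap for a sensor with overshoot.

\section{Problem Formulation}\label{sec:probform}

Consider the system
\begin{equation}\label{eq:model}
M:\begin{cases}x_{k+1}=Ax_k+Bu_k\\ \hspace{11pt}y_k=Cx_k+e_k,\end{cases}\qquad k\in\Z,
\end{equation}
where $x_k\in\R^n$, $u_k\in\R^p$, and $y_k\in\R^m$. Throughout, $M$ is stable, meaning that all eigenvalues of $A$ lie in the open unit disc. The noise is white, zero-mean, and Gaussian with covariance $\Sigma_e\succ0$. The input equals $0$ for $k<k^*$ and $u$ for $k\ge k^*$, and $x_k=0$ for $k\le k^*$. The attacker knows $M$ and $u$ and observes $Y=\{y_k\}_{k\in\Z}$. We write $M_\gamma$ for the same system with noise covariance $\gamma\Sigma_e$, and $G(z)=C(zI-A)^{-1}B$.

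We use the privacy measure of~\cite{mimo} in the unbiased case, on which the design results of that paper rest.

\begin{defi}\label{def:priv}
The privacy of the step $u$ in $M$ is
\[
\V_u(M)=\inf_\psi \mathrm{Var}(\psi(Y)\,|\,k^*),
\]
where $\psi$ ranges over the real-valued estimators that are unbiased for every change time in $\Z$.
\end{defi}

By time invariance, $\V_u(M)$ does not depend on $k^*$, although the best estimator may. It is the largest variance that any lower bound for unbiased estimators can certify. By Barankin's theorem~\cite{barankin}, it is also the limit of the finite problems in which the measurement horizon grows first and the window of possible change times grows afterwards.

Let $g_k=\Sigma_e^{-1/2}CA^{k-1}Bu$ for $k\ge1$ and $g_k=0$ otherwise. Let $s_k=\sum_{j\le k}g_j$ be the whitened step response, and set
\begin{equation}\label{eq:D}
D(\tau)=\sum_{k\in\Z}\|s_k-s_{k-\tau}\|^2=u^\top\mathcal S(\tau,M)u .
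\end{equation}
Here, $\mathcal S(\tau,M)$ is the matrix of~\cite[Theorem~1]{mimo} with an unlimited horizon. The CR bound reads
\begin{equation}\label{eq:cr}
\V_u(M)\ge\B_u(M):=\sup_{\tau\ge1}\frac{\tau^2}{\e^{D(\tau)}-1},
\end{equation}
where $\tau$ is always an integer. Replacing $M$ by $M_\gamma$ replaces $D$ by $D/\gamma$.

A guarantee can be conservative in the variance that it certifies and in the noise that it requires. The first question accounts for both.

\begin{prob}\label{prob:one}
For which $\gamma$ is $\V_u(M)/\B_u(M_\gamma)$ bounded over all systems of order $n$, and how does the bound grow with $n$?
\end{prob}

In~\cite{mimo}, the input direction is chosen to maximize~\eqref{eq:cr}, which leads to an eigenvector of one of the matrices $\mathcal S(\tau,M)$.

\begin{prob}\label{prob:two}
How much privacy can be lost by maximizing the CR bound instead of the privacy itself?
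\end{prob}

\section{Main Results}\label{sec:results}

The first theorem limits every possible improvement of~\eqref{eq:cr}.

\begin{thm}\label{thm:main}
For every $\gamma>2$, there is a constant $\kappa_\gamma$, depending only on $\gamma$, such that every stable system~\eqref{eq:model} with $n$ states and every step $u$ satisfy
\begin{equation}\label{eq:main}
\B_u(M)\le\V_u(M)\le\kappa_\gamma^{\,n}\,\B_u(M_\gamma).
\end{equation}
\end{thm}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

If $G(1)u=0$, then $D$ is bounded and all terms in~\eqref{eq:main} are infinite. We therefore assume that $G(1)u\neq0$. Since $D(\tau)\ge\sum_{k=1}^{|\tau|}\|s_k\|^2$, the even sequence
\[
\rho(\tau)=\e^{-D(\tau)/2}
\]
then decays exponentially, and $0<\B_u(M_\gamma)<\infty$.

For an even nonnegative density $\mu$ on the circle $\R/2\pi\Z$ with $\int(1-\cos\omega)\mu\dd\omega<\infty$, define
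\begin{equation}\label{eq:levy}
\rho_\mu(\tau)=\exp\Big(-\int_{-\pi}^{\pi}(1-\cos\omega\tau)\mu(\omega)\dd\omega\Big).
\end{equation}
If $\mu$ has finite mass, this is the characteristic function of a compound Poisson law. By truncation, $\rho_\mu$ is positive definite in general. Parseval's identity applied to~\eqref{eq:D} gives $\rho=\rho_\nu$, where
\begin{equation}\label{eq:nu}
\nu(\omega)=\frac{\|\Sigma_e^{-1/2}G(\e^{\ii\omega})u\|^2}{2\pi|1-\e^{\ii\omega}|^2}.
\end{equation}
Write $\langle h\rangle$ for the mean of a $2\pi$-periodic function, and $\|h\|_1=\langle|h|\rangle$. Then
\[
f(x)=\sum_{\tau\in\Z}\rho(\tau)\e^{\ii\tau x}
\]
is analytic and nonnegative, and $\langle f\rangle=1$. The following formula adapts the calculation in~\cite{swerling}.

\begin{prop}\label{prop:fisher}
The privacy equals the Fisher information of $f$, that is, $\V_u(M)=\langle f'^2/f\rangle$.
\end{prop}
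\begin{proof}
Take $k^*=0$, and let $L_\tau$ be the likelihood ratio of change time $\tau$ against change time $0$. The Gaussian moment generating function gives
\[
\mathbb E[L_\tau L_\sigma]=\e^{(D(\tau)+D(\sigma)-D(\tau-\sigma))/2}=\frac{\rho(\tau-\sigma)}{\rho(\tau)\rho(\sigma)}.
\]
Hence $\rho(\tau)L_\tau\mapsto\e^{\ii\tau x}$ extends to a unitary map from the closed complex span of the $L_\tau$ onto $L^2(f\dd x/2\pi)$.

An estimator with finite variance is unbiased if and only if $\mathbb E[\psi L_\tau]=\tau$ for all $\tau$. Projection onto the span preserves these equations and does not increase the variance. For the image $\varphi$ of the projection, the equations become $\langle\varphi f\e^{-\ii\tau x}\rangle=\tau\rho(\tau)$, which means that $\varphi f=-\ii f'$. The only possible solution thus has squared norm $\langle f'^2/f\rangle$. When this is finite, it defines an unbiased estimator, which is real by uniqueness.
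\end{proof}

\subsection{Sharpness of the Converse}

The threshold in Theorem~\ref{thm:main} is forced by a step response that has a large overshoot and a small final value.

\begin{thm}\label{thm:two}
For every $\gamma<2$, the ratio $\V_u(M)/\B_u(M_\gamma)$ is unbounded over stable systems with two states, one input, and one output. There is also a sequence of such systems with $\B_u(M)\to0$ and $\V_u(M)\to\infty$.
\end{thm}
\begin{proof}
Let $u=\Sigma_e=1$ and
\begin{equation}\label{eq:example}
G(z)=\alpha z^{-1}+(\eta-\alpha)z^{-2},\qquad\alpha>\eta>0.
\end{equation}
Then $s_1=\alpha$ and $s_k=\eta$ for $k\ge2$. For $\tau\ne0$, this gives
\[
\rho(\tau)=\epsilon\,\e^{-a|\tau|},\qquad \epsilon=\e^{-\alpha(\alpha-\eta)},\quad a=\eta^2/2.
\]
Every pair $\epsilon\in(0,1)$, $a>0$ can be obtained. Maximizing $\tau^2\e^{-2a\tau/\gamma}$ yields
\begin{equation}\label{eq:exB}
\B_u(M_\gamma)\le\frac{\epsilon^{2/\gamma}}{1-\epsilon^{2/\gamma}}\Big(\frac{\gamma}{\e a}\Big)^2 .
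\end{equation}
Define $c>a$ by $\cosh c=\cosh a+\frac{\epsilon}{1-\epsilon}\sinh a$. Then
\[
f(x)=(1-\epsilon)\frac{\cosh c-\cos x}{\cosh a-\cos x},
\]
and $\log f$ has the Fourier coefficients $(\e^{-a|\tau|}-\e^{-c|\tau|})/|\tau|$ for $\tau\neq0$. Parseval's identity for $\langle f'(\log f)'\rangle$ gives
\begin{equation}\label{eq:exV}
\V_u(M)=\frac\epsilon2\left(\frac1{\sinh^2a}-\frac1{\sinh^2\frac{a+c}2}\right).
\end{equation}

Let $a\to0$ with $\epsilon=a$. Then $c\sim\sqrt3\,a$, so~\eqref{eq:exV} is of order $1/a$, whereas~\eqref{eq:exB} is $O(a^{2/\gamma-2})=o(1/a)$. This proves the first claim. With $\epsilon=a^{5/4}$, we instead have $c-a\sim\epsilon$. Then $\V_u(M)\sim a^{-1/2}/2$ and $\B_u(M)=O(a^{1/2})$.
\end{proof}

Extra noise cannot remove the dependence on the order. The next construction uses many lightly damped modes.

\begin{thm}\label{thm:order}
For every $\gamma\ge1$ and all sufficiently large $n$, there is a stable single-input system with $n$ states such that
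\[
\V_u(M)\ge\e^{n/(1000\gamma)}\,\B_u(M_\gamma),
\]
with both sides finite.
\end{thm}
\begin{proof}
Let $d=\lfloor(n-1)/2\rfloor$, $\lambda=1/400$, and $T=\e^{d/10}$. The set $\mathcal Z=\{z\in\Z^d:\sum_j|z_j|\le2\lambda d\}$ satisfies
\[
|\mathcal Z|\le\lambda^{-2\lambda d}\Big(\sum_{l\in\Z}\lambda^{|l|}\Big)^d\le\e^{0.035d}.
\]
For large $d$, there is a vector of frequencies $\omega\in[0,2\pi)^d$ such that
\begin{enumerate}
\item[(a)] $\sum_j\cos\omega_j\tau\le d/2$ for all $1\le\tau\le\e^{d/9}$, and
\item[(b)] the points $z^\top\omega$, $z\in\mathcal Z$, are more than $40/T$ apart on the circle.
\end{enumerate}
Indeed, let $\omega$ be uniformly distributed. By Hoeffding's inequality, (a) fails with probability at most $\e^{d/9-d/8}$. For $z\ne z'$, the point $(z-z')^\top\omega$ is uniform on the circle, so (b) fails with probability at most $13|\mathcal Z|^2/T$. Both bounds tend to zero.

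Let $R_j$ be the planar rotation by $\omega_j$, and let $0<r<1$. Take the states
\begin{align*}
x^0_{k+1}&=u_k,\\
x^j_{k+1}&=rR_jx^j_k+(u_k-x^0_k)\begin{bmatrix}1\\0\end{bmatrix},\quad 1\le j\le d,
\end{align*}
and add an unused stable state if $n$ is even. The outputs are $\sqrt{2/T}\,x^0_k$ and $\sqrt{\lambda(1-r^2)}\,x^j_k$. With $u=1$ and $\Sigma_e=I$,
\[
D(\tau)=\frac{2|\tau|}T+2\lambda\sum_{j=1}^d\big(1-r^{|\tau|}\cos\omega_j\tau\big).
\]
By (a), $D(\tau)\ge\lambda d+2\tau/T$ for $1\le\tau\le\e^{d/9}$. For larger $\tau$, we have $D(\tau)\ge2\tau^{1/10}$, so the corresponding terms of $\B_u(M_\gamma)$ tend uniformly to zero as $d$ grows. For large $d$ and all $r$, it follows that
\begin{equation}\label{eq:ordB}
\B_u(M_\gamma)\le\gamma^2T^2\e^{-\lambda d/\gamma}.
\end{equation}

As $r\to1$, $f$ converges uniformly to the density of $z^\top\omega+\xi$ modulo $2\pi$. Here, each $z_j$ is a difference of two Poisson variables with mean $\lambda/2$, the variable $\xi$ is Cauchy with scale $1/T$, and all these variables are independent. The probability of $z\in\mathcal Z$ tends to one as $d$ grows, and that of $|\xi|\le10/T$ exceeds $0.93$.

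Let $E$ be the union of the arcs of radius $10/T$ around the points in (b). For large $d$ and $r$ close enough to $1$, the density $f$ gives $E$ a mass of at least $0.9$. By (b), $E+20/T$ meets $E$ only in endpoints, so its mass is at most $0.1$. Therefore,
\[
0.8\le\|f(\cdot+\tfrac{20}T)-f\|_1\le\tfrac{20}T\|f'\|_1\le\tfrac{20}T\sqrt{\V_u(M)},
\]
where the last step uses the Cauchy-Schwarz inequality and Proposition~\ref{prop:fisher}. Together with~\eqref{eq:ordB}, this gives a ratio of at least $\e^{d/(400\gamma)}/(625\gamma^2)$, which exceeds $\e^{n/(1000\gamma)}$ for large $n$.
\end{proof}

Theorems~\ref{thm:main}--\ref{thm:order} answer Problem~\ref{prob:one} for every $\gamma\ne2$. The worst ratio is infinite for $\gamma<2$ and $n\ge2$, and it is $\e^{\Theta(n)}$ for each fixed $\gamma>2$.

\subsection{Monotone Step Responses}

Both constructions have transients that reverse direction, whereas many thermal and concentration models respond monotonically. In that case, neither loss occurs.

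\begin{thm}\label{thm:mono}
If $D(\tau)/\tau$ is nondecreasing for $\tau\ge1$, then
\[
\B_u(M)\le\V_u(M)\le16\,\B_u(M).
\]
In particular, this holds if $\Sigma_e$ is diagonal and every output responds monotonically to the step $u$.
\end{thm}

The proof needs a lemma. Its first part is Ginibre's duplication argument~\cite{ginibre}. The inequality~\eqref{eq:rsd} behind its second part is due to Regev and Stephens-Davidowitz for lattice Gaussians~\cite{rsd}, and Price transferred it to random walks on finite abelian groups~\cite{price}. We include a direct derivation.

\begin{lem}\label{lem:dup}
For $\mu$ as in~\eqref{eq:levy}, the kernel on $\Z\times\Z$ given by
\[
K_\mu(l,l')=\begin{cases}\rho_\mu\big(\frac{l+l'}2\big)\rho_\mu\big(\frac{l-l'}2\big),&l-l'\text{ even},\\0,&l-l'\text{ odd},\end{cases}
\]
is positive semidefinite. Moreover,
\begin{equation}\label{eq:second}
\V_u(M)\le\frac{\sum_\tau\tau^2\rho(\tau)}{\sum_\tau\rho(\tau)}.
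\end{equation}
\end{lem}
\begin{proof}
If $\mu$ has finite mass, the nonzero entries of $K_\mu$ are a fixed positive multiple of
\[
\exp\Big(2\int_{-\pi}^\pi\cos\frac{\omega l}2\cos\frac{\omega l'}2\,\mu(\omega)\dd\omega\Big).
\]
This is the entrywise exponential of a Gram kernel, and the indicator of equal parity is also a Gram kernel. The Schur product theorem proves the first claim, and truncation extends it to all $\mu$.

The kernel $K_\nu$ is summable and even in each argument, so
\[
f(x)f(y)=\sum_{l,l'}K_\nu(l,l')\cos\frac{l(x+y)}2\cos\frac{l'(x-y)}2 .
\]
The Cauchy-Schwarz inequality for $K_\nu$ gives
\begin{equation}\label{eq:rsd}
f(x)^2f(y)^2\le f(0)^2f(x+y)f(x-y).
\end{equation}
With $y=x$, positivity of $f(x)$ implies positivity of $f(2x)$, so $f>0$ everywhere. Taking logarithms and letting $y\to0$ gives $(\log f)''(x)\ge f''(0)/f(0)$. Thus $\V_u(M)=-\langle f(\log f)''\rangle\le-f''(0)/f(0)$, which is~\eqref{eq:second}.
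\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mono}]
Let $b^2=\B_u(M)$, so that $D(\tau)\ge\log(1+\tau^2/b^2)$. If $b<1/4$, then $\rho(\tau)\le\rho(1)^{|\tau|}\le b^{|\tau|}$. Hence $f\ge1/3$ and
\[
\V_u(M)\le3\sum_\tau\tau^2b^{2|\tau|}=\frac{6b^2(1+b^2)}{(1-b^2)^3}\le8b^2 .
\]

If $b\ge1/4$, let $\tau_0=\lfloor4b\rfloor\in[2b,4b]$ and $\beta=D(\tau_0)/\tau_0$. The inequality $\log(1+x^2)\ge x/\sqrt2$ holds at $x=2$ and $x=4$, and by concavity in between. Thus $\beta\ge1/(\sqrt2\,b)$. By assumption, $\rho(\tau)\ge\e^{-\beta|\tau|/2}$ for $|\tau|\le4b$, and the reverse inequality holds for $|\tau|>4b$. Consequently,
\[
\sum_\tau(\tau^2-16b^2)\rho(\tau)\le\sum_\tau(\tau^2-16b^2)\e^{-\beta|\tau|/2}.
\]
The right side is nonpositive, since the law proportional to $\e^{-\beta|\tau|/2}$ has variance $1/(2\sinh^2(\beta/4))\le8/\beta^2\le16b^2$. The bound now follows from~\eqref{eq:second}.

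Finally, for $\tau\ge1$,
\[
\frac{D(\tau)}\tau=\sum_{l\in\Z}\Big(1-\frac{|l|}\tau\Big)_+\sum_kg_k^\top g_{k+l}.
\]
If $\Sigma_e$ is diagonal and the outputs are monotone, then $g_k^\top g_{k+l}\ge0$, so this expression is nondecreasing.
\end{proof}

\subsection{Most Private Inputs}

We can now answer Problem~\ref{prob:two}. The set $\mathcal U$ below may be the unit sphere, or the set of steps that meet a reference within a given cost budget.

\begin{cor}\label{cor:design}
Let $u_*$ maximize $\B_u(M_\gamma)$ over a set $\mathcal U\subset\R^p$. If $\gamma>2$, then
\[
\sup_{u\in\mathcal U}\V_u(M)\le\kappa_\gamma^{\,n}\,\V_{u_*}(M_\gamma).
\]
If $\gamma<2$, no finite factor can replace $\kappa_\gamma^n$, even when $n=3$, $p=2$, and $\mathcal U$ is the unit circle.
\end{cor}
\begin{proof}
The first claim follows from Theorem~\ref{thm:main} and $\B_u(M_\gamma)\le\B_{u_*}(M_\gamma)\le\V_{u_*}(M_\gamma)$.

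For the second claim, take a diagonal system with $\Sigma_e=I$, whose channels are $\beta z^{-1}$ and~\eqref{eq:example}. Let $u^1$ and $u^2$ be the coordinate vectors. By continuity, $\beta$ can be chosen so that $\B_{u^1}(M_\gamma)=2\B_{u^2}(M_\gamma)$. Every $\mathcal S(\tau,M)$ is diagonal, so $u_*=u^1$ maximizes the bound on the unit circle. Theorem~\ref{thm:mono} gives $\V_{u_*}(M_\gamma)\le32\B_{u^2}(M_\gamma)$. By Theorem~\ref{thm:two}, this can be an arbitrarily small fraction of $\V_{u^2}(M)$.
\end{proof}

The case $\gamma=1$ shows that the eigenvector rule of~\cite{mimo} can lose an unbounded factor in privacy. Given slightly more than 3~dB of extra noise, it is within $\kappa_\gamma^n$ of every design that uses the original noise.

\section{Numerical Results}\label{sec:numerics}

Table~\ref{tab:ex} evaluates~\eqref{eq:cr} and~\eqref{eq:exV} for the sensor~\eqref{eq:example}, with the final value fixed at $\eta=0.01$ and an increasing overshoot $\alpha$. The entries come from these formulas and involve no simulation.

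\begin{table}[h]
\centering
\caption{The CR bound, the exact privacy, and the CR bound at doubled noise, in squared samples.}
\label{tab:ex}
\begin{tabular}{|c|c|c|c|c|}\hline
$\epsilon$&$\alpha$&$\B_u(M)$&$\V_u(M)$&$\B_u(M_2)$\\\hline
$1$&$0.01$&$6.48\cdot10^7$&$2.00\cdot10^8$&$2.59\cdot10^8$\\
$10^{-1}$&$1.52$&$5.42\cdot10^5$&$2.00\cdot10^7$&$2.20\cdot10^7$\\
$10^{-2}$&$2.15$&$5.41\cdot10^3$&$1.98\cdot10^6$&$2.17\cdot10^6$\\
$10^{-3}$&$2.63$&$5.41\cdot10^1$&$1.85\cdot10^5$&$2.17\cdot10^5$\\\hline
\end{tabular}
\end{table}

The first row is the limit $\alpha=\eta$, which is the classical shift in the mean. It shows that the constant in Theorem~\ref{thm:mono} cannot be smaller than $3.08$. In the last row, the CR bound understates the privacy by a factor of about $3400$. The bound at doubled noise is within $30\%$ of the privacy in all four rows.

\section{Conclusions}

For stable systems, unbiased estimators, and an unlimited horizon, the room for improving the Chapman-Robbins privacy bound has a threshold at 3~dB. Below it, the gap is unbounded for two states. Above it, the worst gap is finite and exponential in the order. For monotone responses with independent sensor noise, no lower bound can gain more than a factor of 16.

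It remains open whether~\eqref{eq:main} holds at $\gamma=2$, as Table~\ref{tab:ex} might suggest. The constant $\kappa_\gamma$ from the proof is large, and its best value is unknown. Change times near the end of a finite record, where shift invariance is lost, are not covered and need a separate analysis.

\newpage
\onecolumn
\appendix

With $b^2=\B_u(M_\gamma)$, the CR bound gives $\rho(\tau)\le(b/|\tau|)^\gamma$. We show that the part of $f$ with frequencies near $T$ has an $L^1$ norm that is almost as small as $(b/T)^\gamma$. Since $\gamma>2$, this controls two derivatives of $f$, and hence its Fisher information. Below, a symbol $\kappa$ denotes a constant that is at least one and depends only on its subscript.

For a complex measure $\chi$ on the circle, write $\hat\chi(\tau)=\int\e^{-\ii\omega\tau}\dd\chi(\omega)$. For a sequence $q$ and a set $J\subset\R$, let $\|q\|_J$ be the infimum of the total variation of $\chi$ over all $\chi$ with $\hat\chi=q$ on $J\cap\Z$. This is a seminorm. Convolution of measures shows that it is submultiplicative and that $\|\e^q\|_J\le\e^{\|q\|_J}$. If $q$ is summable, then $\|q\|_\R$ is the $L^1$ norm of its Fourier series. If $v$ vanishes outside $J$, then $\|qv\|_\R\le\|q\|_J\|v\|_\R$.

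Let $\Delta_W(\tau)=(1-|\tau|/W)_+$ for $W>0$. Its translates by the multiples of $W$ sum to one. For every real $t$,
\begin{equation}\label{eq:facts}
\|\Delta_W(\tau-t)\|_\R\le1,\qquad\|\tau-t\|_{[t-W,t+W]}\le W .
\end{equation}
The first bound holds because $\Delta_W$ has a nonnegative Fourier transform on $\R$. The second holds because the triangle wave with period $4W$ and amplitude $W$ has Fourier coefficients whose moduli sum to $W$. It implies Bernstein's inequality $\|h'\|_1\le W\|h\|_1$ for trigonometric polynomials of degree at most $W$.

In the next two lemmas, $\mu$ is as in~\eqref{eq:levy}, $W>0$, $t\in\R$, and
\[
q_t(\tau)=\rho_\mu(\tau)\,\e^{-(\tau-t)^2/W^2}.
\]
The first lemma adapts the phase comparison argument of~\cite{mmp}.

\begin{lem}\label{lem:dom}
It holds that $\|q_t\|_\R\le\sum_\tau q_t(\tau)\big/\sum_\tau q_0(\tau)$.
\end{lem}
\begin{proof}
Fix $x,\phi\in\R$, and let $h(l)=\e^{-(l-t)^2/(2W^2)}\sin\frac{lx+\phi}2$. Substituting $l=\tau+\sigma$ and $l'=\tau-\sigma$, and using Lemma~\ref{lem:dup}, we obtain
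\[
\sum_{\tau,\sigma}q_t(\tau)q_0(\sigma)\big(\cos\sigma x-\cos(\tau x+\phi)\big)=2\sum_{l,l'}K_\mu(l,l')h(l)h(l')\ge0 .
\]
Let $F_t(x)=\sum_\tau q_t(\tau)\e^{\ii\tau x}$. Optimizing over $\phi$ gives $F_0(0)|F_t(x)|\le F_t(0)F_0(x)$. Now take the mean over $x$ and use $\langle F_0\rangle=q_0(0)=1$.
\end{proof}

\begin{lem}\label{lem:count}
Suppose that $\mu$ vanishes outside $P\ge1$ arcs, each of length at most $1/W$. For $0<\zeta\le1$,
\[
\sum_\tau q_t(\tau)^\zeta\le\kappa_\zeta^P\sum_\tau q_0(\tau).
\]
\end{lem}
\begin{proof}
By Poisson summation and the nonnegativity of the Fourier transform of $\Delta_W$,
\[
\Big|\sum_\tau\e^{-\ii\omega\tau}\Delta_W(\tau-t')\Big|\le\sum_\tau\e^{-\ii\omega\tau}\Delta_W(\tau)\qquad\text{for all real }\omega,t'.
\]
The sequence $\rho_\mu^\zeta=\rho_{\zeta\mu}$ is the transform of a probability measure. Integration against this measure gives $\sum_\tau\rho_\mu(\tau)^\zeta\Delta_W(\tau-t')\le\sum_{|\tau|\le W}\rho_\mu(\tau)^\zeta$. Using the partition of unity with centers $t'=t+lW$, we get
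\begin{equation}\label{eq:central}
\sum_\tau q_t(\tau)^\zeta\le\Big(\sum_{l\in\Z}\e^{-\zeta(|l|-1)_+^2}\Big)\sum_{|\tau|\le W}\rho_\mu(\tau)^\zeta .
\end{equation}
It remains to compare the last sum with $\sum q_0$. By truncation and dominated convergence, we may assume that $\mu$ has finite mass.

Write $\mu$ as a sum of at most $P$ nonzero pieces $\mu_j$, each carried by one of the arcs, and identify each arc with a real interval. Let $\lambda_j$ be the mass of $\mu_j$, let $\omega_j$ be its mean, and set
\[
v_j=\int(\omega-\omega_j)^2\mu_j\dd\omega,\qquad E_j(\tau)^2=\int|1-\e^{\ii\omega\tau}|^2\mu_j\dd\omega .
\]
Then $-\log\rho_\mu=\frac12\sum_jE_j^2$. The triangle inequality in $L^2(\mu_j)$ gives
\begin{equation}\label{eq:tri}
\Big|E_j(\tau)-\sqrt{\lambda_j}\,|1-\e^{\ii\omega_j\tau}|\Big|\le\sqrt{v_j}\,|\tau|\qquad\text{for all }\tau .
\end{equation}
A second moment is at least the variance, and $|\e^{\ii x}-1|\ge|x|/2$ for $|x|\le1$. Hence, for $|\tau|\le W$,
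\begin{equation}\label{eq:var}
E_j(\tau)^2\ge\frac1{2\lambda_j}\iint|\e^{\ii\omega\tau}-\e^{\ii\omega'\tau}|^2\mu_j(\omega)\mu_j(\omega')\dd\omega\dd\omega'\ge\frac{v_j\tau^2}4 .
\end{equation}
Define a map into $\R^d$, where $d\le2P+1$, by
\[
\Phi(\tau)=\Big(\big(\sqrt{\lambda_j}\,\e^{\ii\omega_j\tau}\big)_j,\ \tau\big(W^{-2}+\textstyle\sum_jv_j\big)^{1/2}\Big).
\]
Let $Q(\tau)=\|\Phi(\tau)-\Phi(0)\|^2$, and note that $\|\Phi(\tau)-\Phi(\sigma)\|^2=Q(\tau-\sigma)$. From~\eqref{eq:tri}, we have $q_0(\tau)\ge\e^{-Q(\tau)}$ for all $\tau$. For $|\tau|\le W$, the bounds~\eqref{eq:tri} and~\eqref{eq:var} give $\sqrt{v_j}|\tau|\le2E_j$ and $\sqrt{\lambda_j}|1-\e^{\ii\omega_j\tau}|\le3E_j$. Therefore $Q(\tau)\le1-26\log\rho_\mu(\tau)$ for these $\tau$.

Partition $\R^d$ into unit cubes centered at $\Phi(0)+z$, $z\in\Z^d$. If $\Phi(\tau)$ and $\Phi(\sigma)$ lie in the same cube, then $Q(\tau-\sigma)\le d$. The number of integers mapped into any one cube is thus at most
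\[
\#\{\tau:Q(\tau)\le d\}\le\e^d\sum_\tau q_0(\tau).
\]
In the cube with index $z$, we have $Q\ge\|z\|^2/4$. It follows that
\[
\sum_{|\tau|\le W}\rho_\mu(\tau)^\zeta\le\e\sum_\tau\e^{-\zeta Q(\tau)/26}\le\e^{d+1}\Big(\sum_{l\in\Z}\e^{-\zeta l^2/104}\Big)^d\sum_\tau q_0(\tau).
\]
Combining this with~\eqref{eq:central} proves the lemma.
\end{proof}

The order of the system enters only through the peaks of~\eqref{eq:nu}. Let $P$ be the number of local maxima of $\nu$ on the circle, including the pole at $\omega=0$. As a function of $\cos\omega$, $\nu$ is a nonconstant ratio of polynomials of degrees at most $n-1$ and $n+1$. It therefore has at most $2n-1$ critical points with $\omega\in(0,\pi)$. Counting their mirror images and the points $0$ and $\pi$ gives $P\le4n$.

\begin{lem}\label{lem:local}
Let $0<\theta<1$, $\delta=(1-\theta)/(1+\theta)$, $W>0$, and $t\ge8W/\delta$. Then
\[
\|\rho\|_{[t-W,t+W]}\le\kappa_\theta^P\,\varepsilon^\theta,\qquad\text{where }\varepsilon=\max\Big\{\sup_{\tau\ge t/2}\rho(\tau),\ \e^{-t^2/(4W^2)}\Big\}.
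\]
\end{lem}
\begin{proof}
Let $J=[t-W,t+W]$. Write $\nu=\int_0^\infty\mathbf 1_{\{\nu>y\}}\dd y$. Each set $\{\nu>y\}$ is either the whole circle or a finite union of disjoint open arcs. Call a component \emph{short} if it is such an arc and has length less than $1/(2W)$, and \emph{long} otherwise. Integrating the short and the long components separately gives $\nu=\nu_1+\nu_2$, with both parts even and nonnegative. Thus $\rho=\rho_{\nu_1}\rho_{\nu_2}$.

For large $y$, all components are short, so $\nu_2$ has a finite mass $\lambda$, and $\rho_{\nu_2}=\e^{-\lambda+\hat\nu_2}$. The indicator of the whole circle has zero transform at $\tau\ne0$. The indicator of a long arc $(\omega_-,\omega_+)$ has the transform $(\e^{-\ii\omega_-\tau}-\e^{-\ii\omega_+\tau})/(\ii\tau)$. Its numerator is the transform of a measure of total variation at most $2\le4W(\omega_+-\omega_-)$. Moreover, expanding $1/\tau$ around $t$ and using~\eqref{eq:facts} gives $\|1/\tau\|_J\le1/(t-W)\le2/t$. Summing over the long components and integrating over $y$, we find
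\[
\|\hat\nu_2\|_J\le\frac{8W\lambda}t\le\delta\lambda,\qquad|\hat\nu_2(\tau)|\le\frac{4W\lambda}\tau\le\delta\lambda\quad\text{for }\tau\ge t/2 .
\]
Consequently,
\begin{equation}\label{eq:long}
\|\rho_{\nu_2}\|_J\le\e^{-(1-\delta)\lambda},\qquad\rho_{\nu_1}(\tau)=\frac{\rho(\tau)}{\rho_{\nu_2}(\tau)}\le\varepsilon\,\e^{(1+\delta)\lambda}\quad\text{for }\tau\ge t/2 .
\end{equation}

Now form $q_t$ with $\mu=\nu_1$. For $\tau<t/2$, its Gaussian factor is at most $\varepsilon$. Together with~\eqref{eq:long}, this shows that $q_t\le\varepsilon\e^{(1+\delta)\lambda}$ everywhere. Since $\theta(1+\delta)=1-\delta$,
\[
q_t\le\varepsilon^\theta\,\e^{(1-\delta)\lambda}\,q_t^{1-\theta}.
\]
Every short component contains a local maximum of $\nu$, so $\nu_1$ vanishes outside $P$ arcs of length at most $1/W$. Lemma~\ref{lem:dom} and Lemma~\ref{lem:count} with $\zeta=1-\theta$ give
\[
\|q_t\|_\R\le\kappa_\zeta^P\,\varepsilon^\theta\,\e^{(1-\delta)\lambda}.
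\]
Finally, $\rho=\rho_{\nu_2}\cdot q_t\cdot\e^{(\tau-t)^2/W^2}$. By~\eqref{eq:facts}, the last factor has seminorm at most $\e$ on $J$. When the three seminorms are multiplied, $\lambda$ cancels, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first inequality is~\eqref{eq:cr}. For the second, let $b^2=\B_u(M_\gamma)$. Then $\e^{D(\tau)/\gamma}\ge\tau^2/b^2$, so $\rho(\tau)\le(b/|\tau|)^\gamma$. Fix $\theta\in(2/\gamma,1)$, let $\delta$ be as in Lemma~\ref{lem:local}, and fix an integer $R\ge\max\{8/\delta,2\gamma\}$. These choices depend only on $\gamma$.

Let $T_j=2^jb$ and $w_j=2\Delta_{2T_j}-\Delta_{T_j}$ for $j\ge0$. The window $w_j$ equals one for $|\tau|\le T_j$, vanishes for $|\tau|\ge2T_j$, and satisfies $\|w_j\|_\R\le3$. Let $f_0$ have the Fourier coefficients $\rho w_0$, and let $f_j$ have the coefficients $\rho(w_j-w_{j-1})$ for $j\ge1$. Then $f_j$ has degree at most $2T_j$, and $\|f_0\|_1\le3$. Since $\rho$ decays exponentially, $\sum_jf_j''$ converges uniformly to $f''$.

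For $j\ge1$, the coefficients of $f_j$ vanish unless $T_{j-1}\le|\tau|\le4T_{j-1}$. Set $W=T_{j-1}/(Rj)$. On this range, the windows $\Delta_W(\tau-lW)$ with $Rj\le|l|\le4Rj$ sum to one. Lemma~\ref{lem:local} applies at each positive center $t=lW$. There, $t/2\ge2^{j-2}b$ and $\e^{-t^2/(4W^2)}\le\e^{-\gamma^2j^2}$, so $\varepsilon\le2^{-\gamma(j-2)}$. The negative centers are symmetric. Hence
\begin{equation}\label{eq:band}
\|f_j\|_1\le12(3Rj+1)\,\kappa_\theta^P\,2^{-\gamma\theta(j-2)},\qquad j\ge1 .
\end{equation}

To pass to the Fisher information, we use a maximal function estimate of the kind known for square roots of nonnegative functions~\cite{lv}. For a periodic function $h$ on $\R$, let
\[
h^*(x)=\sup_{0<r\le1/b}\frac1r\int_{x-r}^{x+r}|h(y)|\dd y .
\]
Taylor's formula gives $0\le f(x\pm r)\le f(x)\pm rf'(x)+r^2(f'')^*(x)$ for $0<r\le1/b$. At a point where $f>0$, choose $r=\min\{1/b,(f/(f'')^*)^{1/2}\}$. Then $|f'|\le2f/r$, and therefore
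\begin{equation}\label{eq:point}
\frac{f'^2}f\le4b^2f+4(f'')^*\le4b^2f+4\sum_{j\ge0}(f_j'')^* .
\end{equation}
This holds almost everywhere, because $f$ is analytic.

Let $h$ have degree at most $2T_j$. Treating the radii $r\le1/T_j$ and the ranges $1/T_{l+1}\le r\le1/T_l$, $0\le l<j$, separately gives
\[
h^*(x)\le2|h(x)|+2\int_{x-1/T_j}^{x+1/T_j}|h'(y)|\dd y+\sum_{l=0}^{j-1}T_{l+1}\int_{x-1/T_l}^{x+1/T_l}|h(y)|\dd y .
\]
By Bernstein's inequality, $\|h^*\|_1\le(10+4j)\|h\|_1$, and also $\|f_j''\|_1\le4T_j^2\|f_j\|_1$. Taking the mean of~\eqref{eq:point} and using Proposition~\ref{prop:fisher}, we obtain
\[
\V_u(M)\le4b^2+16b^2\sum_{j\ge0}(10+4j)\,4^j\,\|f_j\|_1 .
\]
Since $\gamma\theta>2$, the bound~\eqref{eq:band} shows that the series is at most $\kappa_\theta^P$ times a constant that depends only on $\gamma$. As $P\le4n$ and $b^2=\B_u(M_\gamma)$, this proves~\eqref{eq:main}.
\end{proof}

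\end{document}
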